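\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\Z}{\mathcal Z}
\newcommand{\LL}{\mathcal L}
\newcommand{\reach}{\rightsquigarrow}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\dv}{div}

\title{Small-time approximate controllability of smooth Maxwell--Schr\"odinger states by a uniform electric field}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the Maxwell--Schr\"odinger system on $\R^d$, $d\geq3$, with a static potential that is bounded with all its derivatives and may be zero. The only control is a spatially uniform electric field of unrestricted amplitude, acting on the particle. We prove that every $H^\infty$ state of nonzero charge can be steered, in any prescribed positive time, arbitrarily close in any Sobolev norm to every other $H^\infty$ state of the same charge. The wave function, which may have zeros, and the electromagnetic field are controlled simultaneously. When the static potential is zero, the conclusion fails if one direction of the control is removed, or if the radiation field is discarded. The proof makes the particle excite a mode of its own field, use it to generate nonlinear phases, and absorb it again.
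\end{abstract}

\section{Introduction}

\subsection{The model}

A charged particle is itself a source of magnetic field. When this is taken into account, the magnetic potential in the drift of the Schr\"odinger equation becomes an unknown. In Coulomb gauge one obtains the Maxwell--Schr\"odinger system, which we study on $\R^d$, $d\ge3$:
\begin{equation}\label{eq:MS}
\begin{cases}
i\partial_t\psi=\big(-\Delta_A+V(x)+\Phi_\psi+u(t)\cdot x\big)\psi,\\
\partial_t^2A-\Delta A=\PP J,\qquad \dv A=0,\\
(\psi,A,\partial_tA)|_{t=0}=z_0 .
\end{cases}
\end{equation}
Here
$$\Delta_A=(\nabla-iA)^2,\qquad \Phi_\psi=(-\Delta)^{-1}|\psi|^2,\qquad J=2\im\big(\overline\psi\,(\nabla-iA)\psi\big),$$
and $\PP$ is the orthogonal projection onto divergence-free vector fields. Throughout the article, the real potential $V$ belongs to the space $C_b^\infty$ of smooth functions that are bounded with all their derivatives. The control $u:[0,T]\to\R^d$ is piecewise constant, and $-u(t)$ is an applied electric field that does not depend on $x$. No control appears in the wave equation. For $d=3$, the dynamical electromagnetic field is $E=-\partial_tA-\nabla\Phi_\psi$, $B=\operatorname{curl}A$.

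A \emph{state} is a triple $z=(\psi,A,F)$, where $F$ stands for $\partial_tA$. Let $H^k_\sigma$ be the space of real divergence-free vector fields of class $H^k$. For integers $k\geq1$ we set
$$X^k=H^k(\R^d,\C)\times H^k_\sigma\times H^{k-1}_\sigma,\qquad X=\bigcap_{k\ge1}X^k .$$
The spaces $X$, $H^\infty=\bigcap_kH^k$ and $C_b^\infty$ carry their usual Fr\'echet topologies. For $z_0\in X$, system \eqref{eq:MS} has a unique maximal solution $z(\cdot\,;u,z_0)$, continuous with values in $X$ (see Section \ref{sec:notions}). It conserves the \emph{charge} $\|\psi\|_{L^2}^2$, so we work on the sets
$$X_Q=\{(\psi,A,F)\in X\,;\ \|\psi\|_{L^2}^2=Q\},\qquad Q>0 .$$
If $\psi$ is normalized instead, $Q$ becomes the coupling constant in front of the sources.

\begin{definition}
System \eqref{eq:MS} is \textbf{approximately controllable on $X_Q$ in time $T$} if the following holds. For all $z_0,z_1\in X_Q$, $k\ge1$ and $\varepsilon>0$, there is a piecewise constant $u:[0,T]\to\R^d$ such that $z(\cdot\,;u,z_0)$ exists on $[0,T]$ and
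$$\|z(T;u,z_0)-z_1\|_{X^k}<\varepsilon .$$
\end{definition}

\subsection{Bibliographic comments}

For the uncontrolled system, local smooth solutions were constructed by K.~Nakamitsu and M.~Tsutsumi \cite{NT}. In dimension three, global well-posedness is due to M.~Nakamura and T.~Wada \cite{NW} and, in the energy space, to I.~Bejenaru and D.~Tataru \cite{BT}.

A uniform electric field is the standard control of the dipole approximation, and it has well-known limitations. For the linear equation with $A=0$ and a smooth, at most quadratic potential, K.~Beauchard, J.-M.~Coron and H.~Teismann proved that it does not give approximate controllability in small time \cite{BCT1,BCT2}, although it may do so in large time \cite{CMSB}. Negative results for nonlinear equations of Hartree type can be found in \cite{ILT}.

Positive small-time results have been obtained with control potentials that are nonlinear in $x$. A.~Duca and V.~Nersesyan \cite{DN} controlled the phase of the wave function on the torus by a saturation argument in the spirit of \cite{AS}; see \cite{DP} for $\R^d$. K.~Beauchard and E.~Pozzoli then proved small-time global approximate controllability in $L^2$ for linear equations, with quadratic, trigonometric or Gaussian control potentials \cite{BP1,BP2}. Their method was extended to the logarithmic equation in \cite{BCP} and to compact normal homogeneous spaces in \cite{Par}. For polynomial nonlinearities on tori, with trigonometric controls, V.~Nersesyan proved approximate controllability in Sobolev norms between nowhere vanishing states \cite{N1}, and obtained global results on the circle \cite{N2}.

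Our starting point is the article \cite{Poz} of E.~Pozzoli, where the drift contains a prescribed static magnetic potential. On $\R^d$, he proves small-time approximate controllability in $L^2$ for every $A\in C^1$, using a uniform field together with a Gaussian control potential. An intermediate step of his proof shows that the uniform field generates \emph{covariant} translations. Their magnetic phase is then removed with the help of the Gaussian. Here that magnetic phase is the source of controllability, and the Gaussian is not needed.

We know of no earlier controllability theorem for the Maxwell--Schr\"odinger system. For the Vlasov--Maxwell system, local results with a distributed control were obtained by O.~Glass and D.~Han-Kwan \cite{GH}.

\subsection{Results}

\begin{theorem}\label{thm:main}
Let $d\ge3$, $V\in C_b^\infty(\R^d,\R)$ and $Q>0$. For every $T>0$, system \eqref{eq:MS} is approximately controllable on $X_Q$ in time $T$.
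\end{theorem}

Thus $d$ scalar controls steer the wave function and the whole electromagnetic field. The theorem includes the case $V=0$ with a vanishing initial radiation field, and it holds for arbitrarily weak coupling $Q$. There is no condition on the zeros of the wave functions, and no undetermined global phase. By density, for a given $k$ the target may be any element of $X^k$ of charge $Q$.

The initial state has to be smooth: we do not treat initial data of finite regularity. We also give no bound on the controls. They drive the particle much faster than light, as the nonrelativistic model \eqref{eq:MS} permits. This is why the finite speed of propagation of the wave equation does not impose a minimal time.

The next, elementary, result shows that for $V=0$ one needs both the radiation field and all $d$ components of the control.

\begin{theorem}\label{thm:obstruction}
Let $d\geq3$, $V=0$ and $Q>0$.
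\begin{enumerate}
\item Suppose that $u$ takes its values in a fixed proper subspace of $\R^d$. Then, for some $z_0\in X_Q$, the wave functions reachable from $z_0$ by \eqref{eq:MS}, in any time, are not $L^2$-dense in the sphere $\{\|\psi\|_{L^2}^2=Q\}$.
\item For the equation without radiation field,
\begin{equation}\label{eq:Hartree}
i\partial_t\psi=(-\Delta+\Phi_\psi+u(t)\cdot x)\psi,\qquad u(t)\in\R^d,
\end{equation}
the same conclusion holds for every initial datum in $H^\infty$ of charge $Q$.
\end{enumerate}
\end{theorem}

Let us describe the proof of Theorem \ref{thm:main}. A strong uniform field carries the particle rigidly around a closed curve. This multiplies $\psi$ by an Aharonov--Bohm phase and adds to $F$ the current that has circulated. The two effects are tied to each other, and the main difficulty is to separate them.

To do so, we use current loops to excite a widely spread, almost monochromatic wave. In the limit it is a harmonic oscillator that interacts with the particle only during the loops. While the oscillator is away from equilibrium, the loops imprint sinusoidal phases on $\psi$. The oscillator must then be brought back to rest without erasing these phases. This is possible because of a second-order effect, which acts as a restoring force once the amplitude is large enough. The use of an auxiliary oscillator is reminiscent of trapped-ion gates \cite{SM}.

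Once arbitrary phases are available, the loops control the field. We can then cancel the nonlinear terms and finish with a linear argument. We use the large-phase conjugations of \cite{DN,BP2,Poz}, the contraction of time by dilations of \cite{BP1}, and the passage from velocity to position known for wave equations \cite{PozW,BPP}. Each is proved below in the form that we need.

\subsection{Structure of the article}

Section \ref{sec:notions} contains a stability lemma and the control notions. Theorem \ref{thm:obstruction} is proved in Section \ref{sec:obstruction}. Sections \ref{sec:loops}, \ref{sec:phases} and \ref{sec:field} establish the control of current loops, of phases, and of the electromagnetic field. Section \ref{sec:end} completes the proof of Theorem \ref{thm:main}.

\section{Some control notions}\label{sec:notions}

We fix $Q>0$ and write $\widehat g(\xi)=\int e^{-i\xi\cdot x}g(x)\,dx$. The \emph{density} of a state $z\in X_Q$ is $\rho=|\psi|^2$. All its derivatives are integrable. Hence $\widehat\rho$ is continuous and rapidly decreasing, and $|\widehat\rho|\le\widehat\rho(0)=Q$.

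\subsection{An extended system}

Our limits take place in the family of systems
\begin{equation}\label{eq:ext}
\begin{cases}
\partial_t\psi=i\kappa(\Delta_A-V-\Phi_\psi)\psi-f\cdot(\nabla-iA)\psi-\tfrac12(\dv f)\psi+iw\psi,\\
\partial_tA=\kappa F+a,\\
\partial_tF=\kappa(\Delta A+\PP J)+\PP(\rho f)+b,
\end{cases}
\end{equation}
with parameter
$$p=(\kappa,f,w,a,b)\in\mathscr E:=\R\times C_b^\infty(\R^d,\R^d)\times C_b^\infty(\R^d,\R)\times H^\infty_\sigma\times H^\infty_\sigma .$$
We abbreviate \eqref{eq:ext} as $\dot z=\Z_p(z)$. The map $(p,z)\mapsto\Z_p(z)$ is continuous from $\mathscr E\times X$ to $X$, linear in $p$ and polynomial in $z$. Solutions satisfy
\begin{equation}\label{eq:continuity}
\partial_t\rho+\dv(\kappa J+\rho f)=0 .
\end{equation}
Time-dependent parameters are always piecewise continuous. A sequence of paths is called bounded if each seminorm is bounded uniformly in $n$ and $t$.

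\begin{lemma}\label{lem:stab}
\begin{enumerate}
\item For each parameter $p(\cdot)$ and initial state in $X$, system \eqref{eq:ext} has a unique maximal solution that is continuous with values in $X$.
\item Let $p_n:[0,T]\to\mathscr E$ be bounded. Let $y_n:[0,T]\to X$ be bounded, continuous and piecewise $C^1$, and assume that $\dot y_n-\Z_{p_n}(y_n)\to0$ in $X$, uniformly in $t$. Let $z_n$ be solutions with parameter $p_n$ such that $z_n(0)-y_n(0)\to0$. Then $z_n$ exists on $[0,T]$ for large $n$, and $z_n-y_n\to0$ in $C([0,T],X)$.
\item Let $z$ be a solution on $[0,T]$ with parameter $p$. Let $p_n$ be bounded, with $\int_0^t(p_n-p)\to0$ in $\mathscr E$ uniformly in $t$. Let $z_n$ be solutions with parameter $p_n$ such that $z_n(0)\to z(0)$. Then $z_n$ exists on $[0,T]$ for large $n$, and $z_n\to z$ in $C([0,T],X)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $k_0>d/2+1$. We equip $H^k$ with the norm $\|(1-\Delta)^{k/2}\cdot\|_{L^2}$ and use real scalar products. We claim that for integers $k\ge k_0$ and $y,z\in X$,
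\begin{align}
\langle\Z_p(z),z\rangle_{X^k}&\le C_k\big(\|z\|_{X^{k_0}}\big)\,(1+\|z\|_{X^k}^2),\label{eq:E1}\\
\langle\Z_p(z)-\Z_p(y),z-y\rangle_{X^k}&\le C_k\big(\|z\|_{X^k}+\|y\|_{X^{k+1}}\big)\,\|z-y\|_{X^k}^2,\label{eq:E2}
\end{align}
where the increasing functions $C_k$ are uniform for $p$ in bounded sets.

The term $i\kappa\Delta\psi$ does not contribute. For the wave part,
$$\langle F,A\rangle_{H^k}+\langle\Delta A,F\rangle_{H^{k-1}}=\langle A,F\rangle_{H^{k-1}} .$$
The first-order term in the equation for $\psi$ is $(2\kappa A-f)\cdot\nabla\psi$, and its coefficients are real. Integration by parts and Moser's inequalities \cite[Proposition 2.1]{Maj} give $|\langle f\cdot\nabla\psi,\psi\rangle_{H^k}|\le C\|\psi\|_{H^k}^2$ and
$$|\langle A\cdot\nabla\psi,\psi\rangle_{H^k}|\le C\big(\|\nabla A\|_{L^\infty}\|\psi\|_{H^k}+\|\nabla\psi\|_{L^\infty}\|A\|_{H^k}\big)\|\psi\|_{H^k}.$$
For \eqref{eq:E2}, with $y=(\psi',A',F')$, we write
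$$A\cdot\nabla\psi-A'\cdot\nabla\psi'=A\cdot\nabla(\psi-\psi')+(A-A')\cdot\nabla\psi' .$$
The first term is treated as above, and the second is bounded in $H^k$ by $C\|A-A'\|_{H^k}\|\psi'\|_{H^{k+1}}$.

The remaining terms lose no derivative, because the equation for $F$ is estimated in $H^{k-1}$. They are handled by the tame product estimates in the algebras $H^k$ and $H^{k-1}$, by the boundedness of $\PP$, and by
$$\|(-\Delta)^{-1}g\|_{L^\infty}+\|\nabla(-\Delta)^{-1}g\|_{H^k}\le C\big(\|g\|_{L^1}+\|g\|_{H^k}\big).$$
The last inequality holds since $|\xi|^{-2}$ is locally integrable for $d\ge3$. This proves the claim.

\medskip
\noindent\emph{1.} Let $\Pi_R$ be the Fourier projection onto $\{|\xi|\le R\}$. Solve the ordinary differential equation $\dot z_R=\Pi_R\Z_p(z_R)$ with $z_R(0)=\Pi_Rz(0)$. By \eqref{eq:E1}, the $z_R$ are bounded in every $X^k$ on an interval that depends only on $p$ and $\|z(0)\|_{X^{k_0}}$. Hence $(1-\Pi_R)\Z_p(z_R)\to0$ in $X$, and \eqref{eq:E2} shows that $(z_R)$ is a Cauchy family. Its limit is a solution, which is unique by \eqref{eq:E2}. It can be continued as long as its $X^{k_0}$ norm stays bounded.

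\medskip
\noindent\emph{2.} Let $k\geq k_0$. As long as $\|z_n-y_n\|_{X^k}\le1$, estimate \eqref{eq:E2} and Gronwall's lemma give
$$\|(z_n-y_n)(t)\|_{X^k}\le e^{CT}\Big(\|(z_n-y_n)(0)\|_{X^k}+\int_0^T\|\dot y_n-\Z_{p_n}(y_n)\|_{X^k}\Big),$$
with $C$ independent of $n$. The right-hand side tends to zero. A continuity argument gives existence on $[0,T]$ when $k=k_0$, and then convergence for every $k$.

\medskip
\noindent\emph{3.} Set $q_n(t)=\int_0^t(p_n-p)$ and $y_n=z+\Z_{q_n}(z)$. Then $y_n\to z$ uniformly, and linearity in the parameter gives
$$\dot y_n-\Z_{p_n}(y_n)=D\Z_{q_n}(z)\dot z+\Z_{p_n}(z)-\Z_{p_n}(y_n)\longrightarrow0$$
uniformly. Item 2 applies.
\end{proof}

We denote by $S(t)$ the flow of \eqref{eq:MS} with $u=0$. It is the time-one map of \eqref{eq:ext} for $p=(t,0,0,0,0)$. By Lemma \ref{lem:stab}, $(t,z)\mapsto S(t)z$ is continuous on its open domain.

Let $\mathcal P$ be the space of smooth real functions $\varphi$ with $\nabla\varphi\in C_b^\infty$, and set
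$$\M_\varphi(\psi,A,F)=(e^{i\varphi}\psi,A,F).$$
We say that $\varphi_n\to\varphi$ \emph{boundedly} if the convergence is locally uniform and $(\nabla\varphi_n)$ is bounded in $C_b^\infty$. All derivatives then converge locally uniformly. By dominated convergence, $\M_{\varphi_n}z_n\to\M_\varphi z$ whenever $z_n\to z$ in $X$.

The map $\M_\varphi$ adds $2\rho\nabla\varphi$ to the current $J$, and
$$e^{-i\varphi}\,i\Delta_A\,e^{i\varphi}=i\Delta_A-2\nabla\varphi\cdot(\nabla-iA)-\Delta\varphi-i|\nabla\varphi|^2 .$$
Therefore $z$ solves \eqref{eq:ext} with parameter $(\kappa,0,w,0,0)$ if and only if $\M_{-\varphi}z$ solves it with parameter
\begin{equation}\label{eq:conj}
\big(\kappa,\ 2\kappa\nabla\varphi,\ w-\kappa|\nabla\varphi|^2,\ 0,\ 0\big).
\end{equation}
In the same way, $z$ solves \eqref{eq:MS} if and only if $\M_{-\eta(t)\cdot x}z$ solves \eqref{eq:ext} with parameter
\begin{equation}\label{eq:gauge}
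\big(1,\ 2\eta(t),\ -|\eta(t)|^2,\ 0,\ 0\big),\qquad \eta(t)=-\int_0^tu .
\end{equation}
So \eqref{eq:MS} is locally well posed in $X$. For a fixed control, its endpoint map is continuous on an open subset of $X$.

\subsection{Reachable states}

\begin{definition}
Let $z,z'\in X_Q$ and $T\ge0$. We write $z\reach_Tz'$ if, for every $\delta>0$ and every neighbourhood $\mathcal U$ of $z'$ in $X$, some piecewise constant control steers \eqref{eq:MS} from $z$ into $\mathcal U$ in a time at most $T+\delta$. We write $\reach$ for $\reach_0$.

A map $L:X_Q\to X_Q$ is \textbf{small-time approximately reachable (STAR)} if $z\reach Lz$ for all $z\in X_Q$.

A constant parameter $p=(\kappa,f,w,a,b)$ with $\kappa\ge0$ is \textbf{admissible} if $z(0)\reach_{\kappa t}z(t)$ for every solution $z:[0,t]\to X_Q$ of $\dot z=\Z_p(z)$.
\end{definition}

The term STAR is taken from \cite{BP1}. The parameter $(1,0,0,0,0)$ is clearly admissible. The first two items of the next lemma will be used without further mention. The third is a version of the extension technique of geometric control \cite{AS}.

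\begin{lemma}\label{lem:cone}
\begin{enumerate}
\item If $z\reach_Tz'$ and $z'\reach_{T'}z''$, then $z\reach_{T+T'}z''$.
\item If $z\reach_{T_n}z_n$, $T_n\to T$ and $z_n\to z'$, then $z\reach_Tz'$.
\item Admissible parameters form a closed convex cone in $\mathscr E$. If $p:[0,t]\to\mathscr E$ is continuous with admissible values, then every corresponding solution in $X_Q$ satisfies $z(0)\reach_Tz(t)$, where $T=\int_0^t\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
For Item 1, first choose a control steering $z'$ into a given open neighbourhood of $z''$. The same control works on a neighbourhood of $z'$, into which we then steer $z$. Item 2 follows from the definition.

In Item 3, stability under positive multiples is a rescaling of time. The other assertions follow from Items 1 and 2 and Lemma \ref{lem:stab}(3). For closedness, take constant $p_n\to p$. For convexity, let $p_n$ alternate rapidly between two admissible values. For the last assertion, take piecewise constant approximations of $p(\cdot)$.
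\end{proof}

\begin{lemma}\label{lem:conj}
Let $\varphi\in\mathcal P$.
\begin{enumerate}
\item Let $z\in X_Q$. For small $h>0$ the state $z_h=\M_{-\varphi/h}S(h^2)\M_{\varphi/h}z$ is defined, and $z_h\to\M_{-|\nabla\varphi|^2}z$ as $h\to0$. Its density $\rho_h$ satisfies, for every $\xi\in\R^d$,
\begin{equation}\label{eq:rhoh}
\frac{\widehat{\rho_h}(\xi)-\widehat\rho(\xi)}h\longrightarrow-2i\int e^{-i\xi\cdot x}\,(\xi\cdot\nabla\varphi)\,\rho\,dx .
\end{equation}
\item If $\M_{\lambda\varphi}$ and $\M_{\lambda|\nabla\varphi|^2}$ are STAR for all $\lambda\in\R$, then $(0,\nabla\varphi,0,0,0)$ is admissible.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1.} By \eqref{eq:conj}, $z_h$ is the value at $t=1$ of the solution starting from $z$ with parameter $(h^2,2h\nabla\varphi,-|\nabla\varphi|^2,0,0)$. By Lemma \ref{lem:stab}(3), this solution converges to $\M_{-t|\nabla\varphi|^2}z$, uniformly on $[0,1]$. In particular, its current is bounded in $L^1$ and its density tends to $\rho$ in $L^1$, uniformly in $t$. Taking the Fourier transform of \eqref{eq:continuity} and integrating in time gives \eqref{eq:rhoh}.

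\medskip
\noindent\emph{2.} For $\kappa>0$, the parameter $(\kappa,0,|\nabla\varphi|^2/(4\kappa),0,0)$ is a sum of two admissible ones, so it is admissible. Conjugating by the STAR maps $\M_{\pm\varphi/(2\kappa)}$ and using \eqref{eq:conj}, we find that $(\kappa,\nabla\varphi,0,0,0)$ is admissible. Let $\kappa\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:obstruction}}\label{sec:obstruction}

\emph{1.} Let $R$ be the orthogonal reflection in a hyperplane containing the given subspace. The map $(\psi,A,F)\mapsto(\psi\circ R,\,RA\circ R,\,RF\circ R)$ sends solutions of \eqref{eq:MS} to solutions with the same control. Take $z_0=(\psi_0,0,0)$ with $\psi_0$ radial. By uniqueness, $\psi(t)\circ R=\psi(t)$ at all times, and this condition defines a proper closed subset of the sphere.

\medskip
\noindent\emph{2.} We use the Avron--Herbst transformation \cite{AH}. Let $\psi$ solve \eqref{eq:Hartree}, let $\eta$ be as in \eqref{eq:gauge}, and define $\chi$ by
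$$\psi(t,x)=e^{i\eta(t)\cdot x-i\int_0^t|\eta|^2}\,\chi\Big(t,x-2\int_0^t\eta\Big).$$
Then $\chi$ solves \eqref{eq:Hartree} with $u=0$ and $\chi(0)=\psi_0$. Conservation of its energy and $\Phi_\chi\ge0$ give
$$\big\|\nabla|\psi(t)|\big\|_{L^2}^2\le\|\nabla\chi(t)\|_{L^2}^2\le\|\nabla\psi_0\|_{L^2}^2+\frac12\int\Phi_{\psi_0}|\psi_0|^2 .$$
This bound is independent of $u$ and $t$, and it passes to $L^2$ limits. It fails for some elements of the sphere. \qed

\section{Control of current loops}\label{sec:loops}

Fix an integer $m>d/2+2$. For $\nu\in H^{-m}_\sigma$ define
$$\K_\nu(\psi,A,F)=\big(e^{i\nu\star A}\psi,\ A,\ F+\nu*\rho\big),\qquad(\nu\star A)(x)=\langle\nu,A(x+\cdot)\rangle,$$
where the bracket is the distributional pairing and $*$ is the convolution. We have
\begin{equation}\label{eq:nu}
\begin{aligned}
\|\nu\star A\|_{W^{k,\infty}}&\le C\|\nu\|_{H^{-m}}\|A\|_{H^{m+k}},\\
\|\nu*\rho\|_{H^k}&\le C\|\nu\|_{H^{-m}}\|\rho\|_{W^{m+k,1}} .
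\end{aligned}
\end{equation}
Hence $\K_\nu z$ belongs to $X_Q$ and depends continuously on $\nu$. Since $\K_\nu$ changes neither $\rho$ nor $A$, we also have $\K_\nu\K_{\nu'}=\K_{\nu+\nu'}$.

\begin{proposition}\label{prop:loops}
The map $\M_\varphi$ is STAR for every real affine function $\varphi$. The map $\K_\nu$ is STAR for every $\nu\in H^{-m}_\sigma$.
\end{proposition}

\begin{proof}
\emph{Step 1: Affine phases.} Let $\xi\in\R^d$ and apply $u=-\xi/\tau$ on $[0,\tau]$. By \eqref{eq:gauge} and a rescaling of time, $\M_{-\xi\cdot x}z(\tau;u,z_0)$ is the value at $t=1$ of the solution starting from $z_0$ with parameter $\tau(1,2t\xi,-t^2|\xi|^2,0,0)$. It tends to $z_0$ as $\tau\to0$. So $\M_{\xi\cdot x}$ is STAR. By Lemma \ref{lem:conj}(1), so is $\M_{-|\xi|^2}$, and this gives all constant phases modulo $2\pi$.

\medskip
\noindent\emph{Step 2: Closed polygons.} By Step 1 and Lemma \ref{lem:conj}(2), $(0,v,0,0,0)$ is admissible for every constant $v\in\R^d$. Let $\gamma:[0,1]\to\R^d$ be a polygonal path with $\gamma(0)=0$. The solution with parameter $(0,\dot\gamma,0,0,0)$ starting from $(\psi_0,A,F_0)$ keeps $A$ constant and is given by
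\begin{align*}
\psi(t,x+\gamma(t))&=\exp\Big(i\int_0^tA(x+\gamma(s))\cdot\dot\gamma(s)\,ds\Big)\psi_0(x),\\
F(t)&=F_0+\PP\int_0^t\rho_0(\cdot-\gamma(s))\,\dot\gamma(s)\,ds .
\end{align*}
Suppose that $\gamma$ is closed. The distribution $\nu_\gamma:g\mapsto\oint_\gamma g\cdot dx$ is then divergence free and belongs to $H_\sigma^{-m}$. The time-one map above is $\K_{\nu_\gamma}$, which is therefore STAR. The condition $\gamma(0)=0$ is no restriction, since a segment travelled in both directions does not contribute to $\nu_\gamma$.

\medskip
\noindent\emph{Step 3: Density.} The set of $\nu$ such that $\K_\nu$ and $\K_{-\nu}$ are STAR is a closed additive subgroup of $H_\sigma^{-m}$, and it contains every $\nu_\gamma$. Let $\gamma_h$ be a square of side $h$ with a vertex at $y$, parallel to the $(x_j,x_l)$-plane and positively oriented. By Stokes' formula and the embedding $H^m\subset C_b^2$, for every $\lambda\in\R$ the distributions $\lfloor\lambda h^{-2}\rfloor\nu_{\gamma_h}$ converge in $H^{-m}$ to
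$$g\longmapsto\lambda\,(\partial_jg_l-\partial_lg_j)(y).$$
So the subgroup contains the closed linear span of these distributions. An element of the dual space $H^m_\sigma$ that annihilates them is curl free and divergence free, hence zero. The span is therefore dense.
\end{proof}

\section{Control of phases}\label{sec:phases}

This section contains the main step of the proof.

\begin{proposition}\label{prop:phases}
For every $\varphi\in\mathcal P$, the map $\M_\varphi$ is STAR.
\end{proposition}

\subsection{A mode of the field as an auxiliary oscillator}

Fix $\xi\ne0$ and set $\omega=|\xi|$. On the set $X_Q\times\C^2$ of triples $Z=(z,\alpha,\beta)$ we consider three kinds of \emph{moves}:
\begin{itemize}
\item multiplication of $\psi$ by a constant of modulus one;
\item for $\zeta\in\C$, the \emph{kick}
$$K_\zeta(z,\alpha,\beta)=\big(\M_{\re(\overline\zeta\alpha e^{i\xi\cdot x})}z,\ \alpha,\ \beta+\zeta\widehat\rho(\xi)\big);$$
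\item for $t\ge0$, the \emph{flight} of duration $t$, defined whenever $S(t)z$ is,
$$(z,\alpha,\beta)\longmapsto\Big(S(t)z,\ \alpha\cos\omega t+\frac\beta\omega\sin\omega t,\ \beta\cos\omega t-\omega\alpha\sin\omega t\Big).$$
\end{itemize}
We write $Z\reach_TZ'$ if, for every $\delta>0$, every neighbourhood of $Z'$ can be reached from $Z$ by finitely many moves, with flights of total duration at most $T+\delta$. The moves are continuous on open domains. Hence Items 1 and 2 of Lemma \ref{lem:cone} hold for this relation, with the same proof.

\begin{lemma}\label{lem:oscillator}
If $(z,0,0)\reach_T(z',0,0)$, then $z\reach_Tz'$.
\end{lemma}

\begin{proof}
Choose complex divergence-free fields $e_n$ such that $\|e_n\|_{L^2}^2=2$ and $\widehat{e_n}$ is supported in the ball $B_n$ of centre $\xi$ and radius $\omega/(2n)$. The sequence $(e_n)$ is bounded in $H^\infty$. Set
$$\iota_n(z,\alpha,\beta)=z+\big(0,\ \re(\alpha e_n),\ \re(\beta e_n)\big).$$
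We say that a sequence $(z_n)$ in $X_Q$, defined for large $n$, \emph{represents} $Z$ if $z_n-\iota_nZ\to0$ in $X$. In Steps 1 and 2, $(z_n)$ represents $Z=((\psi,A,F),\alpha,\beta)$.

\medskip
\noindent\emph{Step 1: The sequence $S(t)z_n$ represents the image of $Z$ by the flight of duration $t$.} Let $Z(s)$, $0\leq s\leq t$, be the flight, and let $y_n(s)=\iota_nZ(s)$. These paths are bounded in $X$. Put $a_n=\re(\alpha(s)e_n)$. The error made by inserting $y_n$ in the uncontrolled system consists of $(\Delta+\omega^2)a_n$ and of constant multiples of
$$a_n\cdot\nabla\psi,\qquad(2A\cdot a_n+|a_n|^2)\psi,\qquad\PP(\rho\,a_n),$$
where $\psi,A,\rho$ are evaluated along the flight. The first error tends to zero in $H^\infty$ because $B_n$ shrinks to $\xi$. So do the others: by the Cauchy--Schwarz inequality $\|\widehat{e_n}\|_{L^1}\to0$, and therefore $a_n\to0$ in $C_b^\infty$. These limits are uniform in $s$, and Lemma \ref{lem:stab}(2) gives the assertion.

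\medskip
\noindent\emph{Step 2: With $\nu_n=\re(\zeta e_n)$, the sequence $\K_{\nu_n}z_n$ represents $K_\zeta Z$.} By \eqref{eq:nu}, we may assume that $z_n=\iota_nZ$. Since $\widehat\rho$ is continuous,
$$\nu_n*\rho-\re\big(\zeta\widehat\rho(\xi)e_n\big)\longrightarrow0\quad\text{in }H^\infty .$$
Next, $\|\nu_n\star A\|_{W^{k,\infty}}\le C_k\|\widehat A\|_{L^2(B_n)}\to0$ for every $k$. Finally, since $B_n$ and $-B_n$ are disjoint, Plancherel's formula gives
$$\nu_n\star\re(\alpha e_n)(x)=\frac12\re\Big(\overline\zeta\alpha\int|\widehat{e_n}(\eta)|^2e^{i\eta\cdot x}\frac{d\eta}{(2\pi)^d}\Big).$$
This converges boundedly to $\re(\overline\zeta\alpha e^{i\xi\cdot x})$, which proves the assertion.

\medskip
\noindent\emph{Step 3: Conclusion.} The constant sequence $z$ represents $(z,0,0)$. Suppose that finitely many moves, of total duration $T'\le T+\delta$, lead from $(z,0,0)$ to $(z'',\alpha,\beta)$. By Steps 1 and 2 and Proposition \ref{prop:loops}, this triple is represented by states $z_n$ with $z\reach_{T'}z_n$. Moreover,
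$$\limsup_{n\to\infty}\|z_n-z'\|_{X^k}\le\|z''-z'\|_{X^k}+C_k(|\alpha|+|\beta|),$$
where $C_k$ depends only on $k$ and $\xi$. By assumption, the right-hand side can be made arbitrarily small.
\end{proof}

\subsection{A round trip of the oscillator}

For a state of density $\rho$ and a frequency $\eta$ with $\widehat\rho(\eta)\ne0$, put
$$E_\eta(x)=e^{i\eta\cdot x}\big/\,\overline{\widehat\rho(\eta)} .$$
The phases in the next lemma satisfy $\int\rho\nabla\varphi=0$. They give no momentum to the particle, so none has to be left in the field.

\begin{lemma}\label{lem:trip}
Let $z\in X_Q$ and $\xi\neq0$ satisfy $\widehat\rho(\xi)\ne0$ and $\widehat\rho(2\xi)\ne0$. Let $\lambda\in\C$ and $\varphi=\re\big(\lambda(E_{2\xi}-2E_\xi)\big)$. Then $z\reach\M_\varphi z$.
\end{lemma}

\begin{proof}
Define $\ell>0$ by $\ell^2\omega^2=2Q$. In Steps 1 and 2, $z\in X_Q$ and $\beta\in\C$ are arbitrary, and we write
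$$r_1=\widehat\rho(\xi),\qquad r_2=\widehat\rho(2\xi),\qquad \Gamma=Q-\frac{|r_1|^2}{2Q}\in\Big[\frac Q2,Q\Big].$$
These numbers are unchanged by the maps $\M_\varphi$. For $c\in\C$, the kick with $\zeta=\overline c/\ell$ acts as
\begin{equation}\label{eq:first}
(z,\ell,\beta)\longmapsto\Big(\M_{\re(ce^{i\xi\cdot x})}z,\ \ell,\ \beta+\frac{\overline c\,r_1}\ell\Big).
\end{equation}

\noindent\emph{Step 1: For every $c_2\in\C$,}
\begin{equation}\label{eq:second}
(z,\ell,\beta)\reach\Big(\M_{\re(c_2e^{2i\xi\cdot x})}z,\ \ell,\ \beta+\frac{2\overline{c_2}\,r_2-2\Gamma|c_2|}\ell\Big).
\end{equation}
Choose $c$ with $\omega^2c^2=2c_2$, and set $\theta=\re(ce^{i\xi\cdot x})$ and $\zeta=\overline c/\ell$. Then $|\zeta|^2=|c_2|/Q$ and
$$-|\nabla\theta|^2=\re(c_2e^{2i\xi\cdot x})-|c_2|,\qquad\xi\cdot\nabla\theta=\frac{i\omega^2}2\big(ce^{i\xi\cdot x}-\overline ce^{-i\xi\cdot x}\big).$$
Apply the kick $K_{\zeta/h}$ and then a flight of duration $h^2$. With $z_h$ as in Lemma \ref{lem:conj}(1) for the phase $\theta$, the result is
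$$\Big(\M_{\theta/h}z_h,\ \ \ell+h\zeta r_1+O(h^2),\ \ \beta+\frac{\zeta r_1}h+O(h^2)\Big).$$
Now apply $K_{-\zeta/h}$. It adds the phase
$$-\frac\theta h-\re\Big(\big(|\zeta|^2r_1+O(h)\big)e^{i\xi\cdot x}\Big)$$
and subtracts $\zeta\widehat{\rho_h}(\xi)/h$ from the last coordinate. By \eqref{eq:rhoh},
$$\zeta\,\frac{\widehat{\rho_h}(\xi)-r_1}h\longrightarrow\zeta\omega^2(cQ-\overline c\,r_2)=\frac{2Q|c_2|-2\overline{c_2}\,r_2}\ell .$$
Letting $h\to0$, we obtain
$$(z,\ell,\beta)\reach\Big(\M_{\theta'}z,\ \ell,\ \beta+\frac{2\overline{c_2}\,r_2-2Q|c_2|}\ell\Big),$$
where
$$\theta'=\re(c_2e^{2i\xi\cdot x})-|c_2|-\frac{|c_2|}Q\re(r_1e^{i\xi\cdot x}).$$
A constant phase removes the second term of $\theta'$. The kick \eqref{eq:first}, with $|c_2|r_1/Q$ in place of $c$, removes the third and adds $|c_2||r_1|^2/(Q\ell)$ to the last coordinate. This gives \eqref{eq:second}.

\medskip
\noindent\emph{Step 2: If $\overline{c_1}\,r_1+2\overline{c_2}\,r_2=0$ and $\mu\ge2Q|c_2|$, then}
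\begin{equation}\label{eq:brake}
(z,\ell,\beta)\reach\Big(\M_{\re(c_1e^{i\xi\cdot x}+c_2e^{2i\xi\cdot x})}z,\ \ell,\ \beta-\frac\mu\ell\Big).
\end{equation}
Since $\mu/(2\Gamma)\ge|c_2|$, we can write $c_2=c_2'+c_2''$ with $|c_2'|+|c_2''|=\mu/(2\Gamma)$. Apply \eqref{eq:second} with $c_2'$ and with $c_2''$, and then \eqref{eq:first} with $c_1$.

\medskip
\noindent\emph{Step 3: The round trip.} Let $z$ be as in the statement and let $\tau>0$ be small. When $\alpha=0$, a kick does not change $z$. Since $\widehat\rho(\xi)\ne0$, a suitable kick followed by a flight of duration $\tau$ gives
$$(z,0,0)\longmapsto\Big(z,0,\frac{\ell\omega}{\sin\omega\tau}\Big)\longmapsto\big(S(\tau)z,\ \ell,\ \ell\omega\cot\omega\tau\big).$$
Let $r_1,r_2$ now refer to $S(\tau)z$, and put
$$c_1=-2\lambda/\overline{r_1},\qquad c_2=\lambda/\overline{r_2},\qquad\varphi_\tau=\re(c_1e^{i\xi\cdot x}+c_2e^{2i\xi\cdot x}).$$
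Then $\overline{c_1}\,r_1+2\overline{c_2}\,r_2=0$. As $\tau\to0$, the coefficient $c_2$ stays bounded and $\varphi_\tau\to\varphi$ in $C_b^\infty$. So for small $\tau$ we may use \eqref{eq:brake} with $\mu=2\ell^2\omega\cot\omega\tau$. This reverses the velocity of the oscillator and leads to
$$\big(\M_{\varphi_\tau}S(\tau)z,\ \ell,\ -\ell\omega\cot\omega\tau\big).$$
A second flight of duration $\tau$ ends at
$$\Big(z^\tau,\ 0,\ -\frac{\ell\omega}{\sin\omega\tau}\Big),\qquad z^\tau=S(\tau)\M_{\varphi_\tau}S(\tau)z .$$
We have $z^\tau\to\M_\varphi z$. Hence, for small $\tau$, the Fourier transform of the density of $z^\tau$ does not vanish at $\xi$, and a last kick leads to $(z^\tau,0,0)$. By Lemma \ref{lem:oscillator}, $z\reach_{2\tau}z^\tau$. Let $\tau\to0$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:phases}}

For $\xi\ne0$, let $\mathcal O_\xi$ be the set of $z\in X_Q$ such that $\widehat\rho(t\xi)\ne0$ for all $t\in[0,1]$. It is open in $X_Q$ and invariant under all the maps $\M_\varphi$. We say that a frequency $\eta$ is \emph{available} on a set $\mathcal O$ if $z\reach\M_{\re(ce^{i\eta\cdot x})}z$ for all $z\in\mathcal O$ and $c\in\C$.

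\medskip
\noindent\emph{Step 1: The frequency $\xi$ is available on $\mathcal O_\xi$.} Let $z\in\mathcal O_\xi$, $\lambda\in\C$ and $\xi_j=2^{-j}\xi$. Phases do not change the density, and
$$\sum_{j=0}^{n-1}2^j\big(E_{\xi_j}-2E_{\xi_{j+1}}\big)=E_\xi-2^nE_{\xi_n}.$$
So $n$ applications of Lemma \ref{lem:trip} and a constant phase give $z\reach\M_{\varphi_n}z$, where
$$\varphi_n=\re\Big(\lambda E_\xi-\lambda\,\frac{2^n(e^{i\xi_n\cdot x}-1)}{\overline{\widehat\rho(\xi_n)}}\Big).$$
These functions converge boundedly to $\re(\lambda E_\xi)-\re(i\lambda)\,\xi\cdot x/Q$. The linear term is removed by Proposition \ref{prop:loops}. Since $\lambda$ is arbitrary, the assertion follows.

\medskip
\noindent\emph{Step 2: If $\eta\neq0$ is available on $\mathcal O_\xi$, so is $2\eta$.} Let $z\in\mathcal O_\xi$ and $\varphi=\re(ce^{i\eta\cdot x})$, and let $z_h$ be as in Lemma \ref{lem:conj}(1). The state $S(h^2)\M_{\varphi/h}z$ has the same density as $z_h$, so it lies in $\mathcal O_\xi$ for small $h$. Hence $z\reach_{h^2}z_h$, and $z\reach\M_{-|\nabla\varphi|^2}z$ in the limit. Up to a constant, $-|\nabla\varphi|^2$ equals $\frac12|\eta|^2\re(c^2e^{2i\eta\cdot x})$, and $c$ is arbitrary.

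\medskip
\noindent\emph{Step 3: Conclusion.} Let $\eta\ne0$. Since $\widehat\rho(0)=Q>0$, each $z\in X_Q$ belongs to $\mathcal O_{2^{-n}\eta}$ for some $n$. By Steps 1 and 2, $\eta$ is available on $X_Q$. Thus $\M_\varphi$ is STAR for every real trigonometric polynomial $\varphi$.

The set of $\varphi\in\mathcal P$ such that $\M_\varphi$ is STAR is closed under bounded convergence. By Fourier series, it contains all smooth functions that are periodic with respect to a cubic lattice. Letting the period tend to infinity, we obtain $C_c^\infty(\R^d,\R)$. Finally, every $\varphi\in\mathcal P$ grows at most linearly. It is therefore the bounded limit of $\vartheta(x/n)\varphi(x)$, where $\vartheta\in C_c^\infty$ equals one near the origin. \qed

\section{Control of the electromagnetic field}\label{sec:field}

\begin{proposition}\label{prop:field}
Every parameter $(\kappa,\nabla\varphi,w,a,b)\in\mathscr E$ with $\kappa\ge0$ and $\varphi\in\mathcal P$ is admissible. In particular, $(\psi,A,F)\reach(\psi,A',F')$ for any two states of $X_Q$ with the same wave function.
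\end{proposition}

\begin{proof}
By Proposition \ref{prop:phases} and Lemma \ref{lem:conj}(2), the parameters $(0,0,w,0,0)$ and $(0,\nabla\varphi,0,0,0)$ are admissible. By Lemma \ref{lem:cone}(3), it remains to treat $b$ and $a$ separately.

\medskip
\noindent\emph{Step 1: For $b\in H_\sigma^\infty$, the map $z\mapsto z+(0,0,b)$ is STAR.} By density we may assume that $\widehat b$ has compact support. Let $f=-\nabla\sqrt{1+|x|^2}$, and let $Y_t$ be the flow of \eqref{eq:ext} with parameter $(0,f,0,0,0)$. Along this flow $A$ is constant, $\psi$ solves a linear transport equation with coefficients in $C_b^\infty$, and $F$ is obtained by integration. So $Y_t$ is defined for all $t\in\R$, is STAR, and commutes with translations of $F$.

The density $\rho_t$ of $Y_tz$ is the image of $\rho$ under the flow of $f$, whose trajectories all tend to the origin. Hence $\widehat{\rho_t}\to Q$ locally uniformly as $t\to+\infty$. Fix $t$ such that $\widehat{\rho_t}$ does not vanish on the support of $\widehat b$. Define $\nu\in H_\sigma^\infty$ by $\widehat\nu=\widehat b/\widehat{\rho_t}$ on that support and $\widehat\nu=0$ elsewhere. Then $\nu*\rho_t=b$, and
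$$Y_{-t}\,\M_{-\nu\star A}\,\K_\nu\,Y_t\,z=z+(0,0,b).$$
By Propositions \ref{prop:loops} and \ref{prop:phases}, all four maps are STAR.

\medskip
\noindent\emph{Step 2: For $a\in H^\infty_\sigma$, the parameter $(0,0,0,a,0)$ is admissible.} Let $\kappa>0$. A path $z$ solves \eqref{eq:ext} with parameter $(\kappa,0,0,a,0)$ if and only if $z+(0,0,a/\kappa)$ solves it with parameter $(\kappa,0,0,0,0)$. By Step 1, $(\kappa,0,0,a,0)$ is admissible. Let $\kappa\to0$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:end}

By Proposition \ref{prop:field}, the relation $z\reach_Tz'$ depends only on the wave functions of $z$ and $z'$. We now write it $\psi\reach_T\psi'$, and we call an operator $L$ on $H^\infty$ STAR if $\psi\reach L\psi$ for all $\psi$ of charge $Q$.

\subsection{Linear evolutions}

For a smooth map $P:\R^d\to\R^d$ with positive Jacobian, set $\LL_P\psi=(\det DP)^{1/2}\,\psi\circ P$. A map or vector field of the form $x\mapsto g(|x|)x$ is called \emph{radial}. Its Jacobian matrix is symmetric.

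\begin{lemma}\label{lem:linear}
\begin{enumerate}
\item Let $P$ be smooth and radial. Assume that its derivatives of every positive order are bounded and that $DP\ge cI$ for some $c>0$. Then $\LL_P$ is STAR.
\item For every $\sigma\ge0$, the operator $e^{i\sigma\Delta}$ is STAR.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{1.} The maps $P_t=(1-t)P+t\,\mathrm{id}$, $0\le t\le1$, are radial diffeomorphisms. The path $\psi_t=\LL_{P_t^{-1}}\LL_P\psi$ joins $\psi$ to $\LL_P\psi$ and solves
$$\partial_t\psi_t=-f_t\cdot\nabla\psi_t-\tfrac12(\dv f_t)\psi_t,\qquad f_t=(\mathrm{id}-P)\circ P_t^{-1}.$$
The field $f_t$ is radial, and its derivatives of positive order are bounded. Let $\vartheta\in C_c^\infty$ depend only on $|x|$ and equal one near the origin. The field $\vartheta(x/n)f_t(x)$ is radial and compactly supported, so it is the gradient of an element of $\mathcal P$. By Proposition \ref{prop:field} and Lemma \ref{lem:cone}(3), applied with $A=0$, its time-one transport operator $L_n$ is STAR.

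The derivatives of positive order of these truncated fields are bounded uniformly in $n$. Hence the $L_n$ are uniformly bounded on each $H^k$. For $\psi\in C_c^\infty$, we have $L_n\psi=\LL_P\psi$ when $n$ is large. It follows that $L_n\psi\to\LL_P\psi$ in $H^\infty$ for every $\psi\in H^\infty$.

\medskip
\noindent\emph{2.} Let $\psi_t=e^{it\Delta}\psi$. The path $(\psi_t,0,0)$ solves \eqref{eq:ext} with the admissible parameters
$$\Big(1,\ 0,\ V+\Phi_{\psi_t},\ 0,\ -2\,\PP\im\big(\overline{\psi_t}\nabla\psi_t\big)\Big).$$
So $\psi\reach_\tau e^{i\tau\Delta}\psi$. By Item 1, the dilations $D_\lambda=\LL_{\lambda\,\mathrm{id}}$, $\lambda>0$, are STAR. As in \cite{BP1}, we conclude by letting $\lambda\to\infty$ in the identity
\[e^{i\sigma\Delta}=D_{1/\lambda}\,e^{i\sigma\lambda^{-2}\Delta}\,D_\lambda .\qedhere\]
\end{proof}

Let $\mathcal G$ be the set of finite products of operators $e^{i\sigma\Delta}$ with $\sigma\ge0$, and $e^{i\varphi}$ with $\varphi\in\R+C_c^\infty(\R^d,\R)$. All its elements are STAR. We denote the Schwartz space by $\mathscr S$.

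\begin{lemma}\label{lem:Schwartz}
If $\chi_0,\chi_1\in\mathscr S$ have the same $L^2$ norm, then $\chi_1$ belongs to the closure of $\mathcal G\chi_0$ in $\mathscr S$.
\end{lemma}

\begin{proof}
Let $\overline{\mathcal G}$ be the set of maps $L:\mathscr S\to\mathscr S$ such that $L\chi$ lies in the closure of $\mathcal G\chi$ for every $\chi$. It is stable under pointwise limits. It is also stable under composition, because the elements of $\mathcal G$ are continuous.

By truncation, $\overline{\mathcal G}$ contains $e^{i\varphi}$ for every smooth real $\varphi$ whose derivatives all have polynomial growth. The operator $e^{-i|x|^2/2}e^{i\Delta/2}e^{-i|x|^2/2}$ is the unitary Fourier transform $\mathcal F$ up to a constant phase, and $\mathcal F^{-1}=\mathcal F^3$. So $\overline{\mathcal G}$ contains $e^{iq(D)}$ for every real quadratic form $q$, where $D=-i\nabla$.

Consider the Weyl operators $W(\eta,y)=e^{i(\eta\cdot x+y\cdot D)}$. We have
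$$e^{iq(D)}e^{i\eta\cdot x}e^{-iq(D)}=W(\eta,\nabla q(\eta)),$$
and $\nabla q(\eta)$ can be any vector when $\eta\ne0$. Hence $\exp\big(i(cW+\overline cW^*)\big)\in\overline{\mathcal G}$ for $c\in\C$ and $W=W(\eta,y)$ with $\eta\ne0$.

Let $\Sigma^k$ be the Hilbert space of functions $\chi$ with $x^\mu\partial^{\mu'}\chi\in L^2$ for $|\mu|+|\mu'|\le k$. These spaces define the topology of $\mathscr S$. On $\Sigma^k$, the operator $W(\eta,y)$ has norm at most $C_k(1+|\eta|+|y|)^k$ and is strongly continuous in $(\eta,y)$. By the Lie product formula for bounded operators, $e^{iB}\in\overline{\mathcal G}$ for every finite sum $B$ of operators $cW+\overline cW^*$ as above.

Let $v\in\mathscr S$ have unit $L^2$ norm. By the inversion formula for the Weyl transform \cite[Chapter 1]{Fol}, the orthogonal projection onto $\C v$ is
$$\pi_v=\iint g(\eta,y)\,W(\eta,y)\,d\eta\,dy,\qquad g(\eta,y)=(2\pi)^{-d}\int v\,\overline{W(\eta,y)v}\,dx .$$
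Here $g$ is a Schwartz function, and $g(-\eta,-y)=\overline{g(\eta,y)}$. Let $B_n$ be the Riemann sum of this integral over the points of $n^{-1}(\frac12+\mathbb Z)^{2d}$ of norm at most $n$. The $B_n$ are finite sums of the above kind. On each $\Sigma^k$ they are uniformly bounded and converge strongly to $\pi_v$. By the exponential series, the reflection $I-2\pi_v=\exp(i\pi\,\pi_v)$ belongs to $\overline{\mathcal G}$.

After multiplying $\chi_0$ by a constant phase, we may assume that $\int\overline{\chi_0}\chi_1$ is real. If $\chi_0\ne\chi_1$, the reflection with $v$ proportional to $\chi_0-\chi_1$ maps $\chi_0$ to $\chi_1$.
\end{proof}

\subsection{End of the proof}

Let $z_0,z_1\in X_Q$ have wave functions $\psi_0,\psi_1$. We cannot simply replace $\psi_0$ by a nearby Schwartz function, because we have no bound on the $H^k$ norms of the operators given by Lemma \ref{lem:Schwartz}. Instead we send the tail of $\psi_0$ to infinity, where these operators do not amplify it.

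\medskip
\noindent\emph{Step 1: Separation of the tail.} For $R\ge1$ and $\delta\in[0,1]$, let
$$P_\delta(x)=\big(g(x/R)+\delta\big)x,\qquad g(x)=\frac{\tanh|x|}{|x|}.$$
The derivatives of positive order of $P_\delta$ are bounded uniformly in $R$ and $\delta$. Moreover $DP_\delta\ge\delta I$, and
$$\det DP_\delta=\big(\cosh^{-2}(|x|/R)+\delta\big)\big(g(x/R)+\delta\big)^{d-1}.$$
For each of the smooth functions $g$ and $\cosh^{-2}|x|$, every derivative is bounded by a multiple of the function itself. The same therefore holds for $(\det DP_\delta)^{1/2}$, uniformly in $R$ and $\delta$. The chain rule and a change of variables give, for every open set $\Omega$,
\begin{equation}\label{eq:tail}
\|\LL_{P_\delta}\psi_0\|_{H^k(\Omega)}\le C_k\|\psi_0\|_{H^k(P_\delta(\Omega))},
\end{equation}
with $C_k$ independent of $R$, $\delta$ and $\Omega$.

The map $P_0$ is a diffeomorphism onto the ball $\{|x|<R\}$, and its Jacobian decays exponentially. Hence $\chi_0=\LL_{P_0}\psi_0$ belongs to $\mathscr S$, and $\|\chi_0\|_{L^2}=\|\psi_0\|_{L^2(|x|<R)}$. For $\delta>0$, write
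$$\LL_{P_\delta}\psi_0=\chi_0+v_\delta .$$
The functions $v_\delta$ are bounded in $H^\infty$. As $\delta\to0$, they tend to zero locally uniformly with all their derivatives. Since $|P_\delta(x)|>R/2$ for $|x|>R$, estimate \eqref{eq:tail} yields
\begin{equation}\label{eq:tail2}
\limsup_{\delta\to0}\|v_\delta\|_{H^k}\le2C_k\|\psi_0\|_{H^k(|x|>R/2)} .
\end{equation}
For every fixed $U\in\mathcal G$ we have
\begin{equation}\label{eq:tail3}
\|Uv_\delta\|_{H^k}-\|v_\delta\|_{H^k}\longrightarrow0\qquad\text{as }\delta\to0 .
\end{equation}
Indeed, $v_\delta$ tends weakly to zero in $H^{k+1}$, and each factor of $U$ preserves this property. Free evolutions and constant phases are isometries of $H^k$. For $\varphi\in C_c^\infty$, multiplication by $e^{i\varphi}-1$ is compact from $H^{k+1}$ to $H^k$.

\medskip
\noindent\emph{Step 2: We have $z_0\reach z_1$.} Fix $k$ and $\varepsilon>0$. Choose $\chi_1\in\mathscr S$ of charge $Q$ with $\|\chi_1-\psi_1\|_{H^k}<\varepsilon$. Take $R$ so large that the right-hand side of \eqref{eq:tail2} is less than $\varepsilon$, and that $\lambda=\|\chi_0\|_{L^2}/\sqrt Q$ satisfies $(1-\lambda)\|\chi_1\|_{H^k}<\varepsilon$. Lemma \ref{lem:Schwartz} provides $U\in\mathcal G$ with $\|U\chi_0-\lambda\chi_1\|_{H^k}<\varepsilon$. By \eqref{eq:tail2} and \eqref{eq:tail3}, for small $\delta>0$,
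$$\|U\LL_{P_\delta}\psi_0-\psi_1\|_{H^k}<4\varepsilon .$$
The operator $U\LL_{P_\delta}$ is STAR by Lemma \ref{lem:linear}. Since $k$ and $\varepsilon$ are arbitrary, $\psi_0\reach\psi_1$, that is, $z_0\reach z_1$.

\medskip
\noindent\emph{Step 3: Prescribed final time.} Let $T>0$ and let $\mathcal U$ be a neighbourhood of $z_1$ in $X$. Choose $h>0$ and a neighbourhood $\mathcal U'$ of $z_1$ such that $S(t)$ is defined on $\mathcal U'$ and maps it into $\mathcal U$ for $0\le t\le2h$. By Step 2, we can steer $z_0$ into $\mathcal U'$ in a time less than $T$.

As long as the remaining time exceeds $2h$, apply the zero control for a time $h$, and then use Step 2 to return to $\mathcal U'$ in a time less than $h$. After finitely many such cycles, the state is in $\mathcal U'$ and the remaining time is in $(0,2h]$. The zero control on this last interval gives $z(T;u,z_0)\in\mathcal U$. This proves Theorem \ref{thm:main}. \qed

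\begin{thebibliography}{99}
\small

\bibitem{AS} A.~Agrachev and A.~Sarychev, \emph{Navier--Stokes equations: controllability by means of low modes forcing}, J. Math. Fluid Mech. 7 (2005), 108--152.

\bibitem{AH} J.~Avron and I.~Herbst, \emph{Spectral and scattering theory of Schr\"odinger operators related to the Stark effect}, Comm. Math. Phys. 52 (1977), 239--254.

\bibitem{BCP} K.~Beauchard, R.~Carles and E.~Pozzoli, \emph{Small-time approximate controllability of the logarithmic Schr\"odinger equation}, preprint, 2025.

\bibitem{BCT1} K.~Beauchard, J.-M.~Coron and H.~Teismann, \emph{Minimal time for the bilinear control of Schr\"odinger equations}, Systems Control Lett. 71 (2014), 1--6.

\bibitem{BCT2} K.~Beauchard, J.-M.~Coron and H.~Teismann, \emph{Minimal time for the approximate bilinear control of Schr\"odinger equations}, Math. Methods Appl. Sci. 41 (2018), 1831--1844.

\bibitem{BPP} K.~Beauchard, T.~Perrin and E.~Pozzoli, \emph{Approximate controllability of a bilinear wave equation and minimum time}, arXiv:2601.19544.

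\bibitem{BP1} K.~Beauchard and E.~Pozzoli, \emph{Examples of small-time controllable Schr\"odinger equations}, arXiv:2407.05698.

\bibitem{BP2} K.~Beauchard and E.~Pozzoli, \emph{Small-time approximate controllability of bilinear Schr\"odinger equations and diffeomorphisms}, arXiv:2410.02383.

\bibitem{BT} I.~Bejenaru and D.~Tataru, \emph{Global wellposedness in the energy space for the Maxwell--Schr\"odinger system}, Comm. Math. Phys. 288 (2009), 145--198.

\bibitem{CMSB} T.~Chambrion, P.~Mason, M.~Sigalotti and U.~Boscain, \emph{Controllability of the discrete-spectrum Schr\"odinger equation driven by an external field}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 26 (2009), 329--349.

\bibitem{DN} A.~Duca and V.~Nersesyan, \emph{Bilinear control and growth of Sobolev norms for the nonlinear Schr\"odinger equation}, J. Eur. Math. Soc. (2025).

\bibitem{DP} A.~Duca and E.~Pozzoli, \emph{Small-time controllability for the nonlinear Schr\"odinger equation on $\R^N$ via bilinear electromagnetic fields}, arXiv:2307.15819.

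\bibitem{Fol} G.~B.~Folland, \emph{Harmonic Analysis in Phase Space}, Princeton University Press, 1989.

\bibitem{GH} O.~Glass and D.~Han-Kwan, \emph{On the controllability of the relativistic Vlasov--Maxwell system}, J. Math. Pures Appl. 103 (2015), 695--740.

\bibitem{ILT} R.~Illner, H.~Lange and H.~Teismann, \emph{Limitations on the control of Schr\"odinger equations}, ESAIM Control Optim. Calc. Var. 12 (2006), 615--635.

\bibitem{Maj} A.~Majda, \emph{Compressible Fluid Flow and Systems of Conservation Laws in Several Space Variables}, Springer, 1984.

\bibitem{NT} K.~Nakamitsu and M.~Tsutsumi, \emph{The Cauchy problem for the coupled Maxwell--Schr\"odinger equations}, J. Math. Phys. 27 (1986), 211--216.

\bibitem{NW} M.~Nakamura and T.~Wada, \emph{Global existence and uniqueness of solutions to the Maxwell--Schr\"odinger equations}, Comm. Math. Phys. 276 (2007), 315--339.

\bibitem{N1} V.~Nersesyan, \emph{Approximate controllability in Sobolev spaces of periodic nonlinear Schr\"odinger equations with bilinear controls}, arXiv:2611.29569.

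\bibitem{N2} V.~Nersesyan, \emph{Small-time global exact controllability of nonlinear Schr\"odinger equations on the circle with bilinear controls}, arXiv:2611.29575.

\bibitem{Par} H.~Parada, \emph{Small-time approximate controllability of bilinear Schr\"odinger equations on compact normal homogeneous spaces}, arXiv:2610.29940.

\bibitem{PozW} E.~Pozzoli, \emph{Small-time global approximate controllability of bilinear wave equations}, J. Differential Equations 388 (2024).

\bibitem{Poz} E.~Pozzoli, \emph{Approximate controllability in small times of bilinear Schr\"odinger equations with magnetic drift}, arXiv:2605.23665.

\bibitem{SM} A.~S{\o}rensen and K.~M{\o}lmer, \emph{Entanglement and quantum computation with ions in thermal motion}, Phys. Rev. A 62 (2000), 022311.

\end{thebibliography}

\end{document}
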